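# When Collusive Outcomes Are Not Rare: Algorithmic Pricing with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that estimate their rivals' reactions by least squares occasionally escape from Nash prices to collusive levels. We ask how much these episodes matter in the long run. In a symmetric linear oligopoly, each myopic firm updates with constant gain $\lambda$ and experiments independently, by a fixed amount, with probability $\nu$. Its estimates are kept within bounds: the slope is nonnegative, and the estimated variance of its own price is within a constant factor of the variance of its experiments. Let $\lambda=\nu^a$ and $\nu\to0$. If $a>2$, prices concentrate at the Nash equilibrium. If $3/2<a<2$ and the number of firms exceeds a threshold, they do not. From every initial state, the long-run frequency with which the average price is within $\varepsilon$ of the Nash price is then of order $\sqrt\varepsilon$. Average prices and profits exceed their Nash levels by a margin that is independent of the number of firms.

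## 1. Introduction

Proposals to regulate pricing software, such as the Preventing Algorithmic Collusion Act introduced in the United States Senate in 2024, concentrate on the use of competitors' private data. Cho and Williams (2024) show that prices can rise without any such channel. In their duopoly, each firm regresses its rival's price on its own and maximizes current profit against the fitted line. The Nash equilibrium is stable, but a chance correlation between independent experiments can set off a joint rise to the cartel price.

For competition policy, the central question is how much these episodes cost consumers over time. The existing theory suggests that the cost disappears in the limit. It treats escapes as large deviations from an equilibrium near which the market spends almost all of its time, and the size of the gain in average profit is measured only by simulation. Cho and Williams also remark that the episodes vanish as firms become more numerous.

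We show that the opposite can hold. We study an $n$-firm version of their reaction-function algorithm, with bounded estimates and occasional independent experiments of fixed size. There is a range of rates at which the gain and the probability of experimenting can both vanish while **the limiting frequency of Nash pricing is zero**. This holds for every sufficiently large $n$ and every initial state. Long-run average prices and profits stay above their Nash levels by a margin that does not shrink with $n$. If the gain vanishes faster than the square of the experimentation probability, the Nash limit is restored.

The reason is that the frequency of escapes is only half of the calculation. The other half is their duration. When prices are falling, each firm's cuts coincide with those of its rivals, so its data continue to suggest that rivals follow it. This slows its cuts. With many firms, a fixed fraction of the market is held back in this way, and the return to Nash prices takes far longer than the wait for the next escape. Additional firms prolong the episode.

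Our paper belongs to the literature on escape dynamics developed by Sargent (1999), Cho, Williams and Sargent (2002), and Williams (2019). Janjgava and Slobodyan (2011) study escapes in duopoly, and Kolyuzhnov, Bogomolova and Slobodyan (2014) question the accuracy of large deviation predictions at plausible gains. We take two ideas from Cho and Williams. Without experiments there is a continuum of self-confirming beliefs, and a perceived slope of the order of the shock variance is enough to become self-reinforcing.

A second literature studies regressions that omit competitors' prices. Cooper, Homem-de-Mello and Kleywegt (2015) construct histories that sustain a continuum of prices. Baek, Farias and Wu (2026) prove that prices are supra-competitive after a single exploration phase with suitably placed means. Their observation that common-sign price movements persist has a counterpart in our Lemma B.1. Wu and Zeevi (2026) obtain path-dependent limits when exploration fades, and Nash prices when it is persistent and sufficiently strong. Light and Wang (2026) obtain conjectural-variations equilibria from correlated experiments. In our result, experiments are independent and never stop, old data are forgotten, and the initial history is irrelevant.

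For reinforcement learning, see Calvano et al. (2020) and Banchio and Mantegazza (2023). Meylahn and Schäfer (2026) also measure collusion by the long-run share of time.

Section 2 presents the market and Section 3 the algorithm. Section 4 explains the mechanism informally. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2. Baseline Model and Specification

### 2.1 Basic Setup

There are $n$ firms with zero costs and demands
$$q_i=A-Bp_i+2\kappa B\,\bar p_{-i},\qquad A,B>0,\quad 0<\kappa<\tfrac12 .$$
A bar with subscript $-i$ denotes the average over the other firms. The Nash price is $p^N=A/(2B(1-\kappa))$, and $\Pi^N$ denotes the Nash profit. We measure prices by the overcharge $x_i=p_i/p^N-1$, so that
$$\Pi_i/\Pi^N=(1+x_i)(1-x_i+2\kappa\bar x_{-i}).\tag{1}$$
The cartel overcharge is $\kappa/(1-2\kappa)$.

### 2.2 Model Specification

Every firm uses the reaction-function specification, which Cho and Williams call $\mathcal M^1$. Let $m_j$ be a running average of $x_j$. Firm $i$ conjectures that
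$$\bar x_{-i}=\bar m_{-i}+\beta_i(x_i-m_i).$$
Its best response is$$b_i=\frac{\kappa\bar m_{-i}+\kappa\beta_i(1-m_i)}{1-2\kappa\beta_i}.\tag{2}$$

Slopes lie in $[0,\bar\beta]$, where $0<\bar\beta\le1$ and $\kappa(1+2\bar\beta)<1$. If every firm has slope $\bar\beta$, the steady overcharge is
$$h=\frac{\kappa\bar\beta}{1-\kappa-\kappa\bar\beta}<1 .$$
The restriction on $\bar\beta$ keeps demand positive on $[0,h]^n$. When $\kappa<1/3$ we may take $\bar\beta=1$, and then $h$ is the cartel overcharge.

## 3. Dynamics of the Algorithm

### 3.1 Layout

In period $t$, firm $i$ posts $x_i=b_i+\epsilon_i$. The shocks are independent across firms and periods. Each equals $\zeta$ or $-\zeta$ with probability $\nu/2$ apiece and is zero otherwise, where $\zeta\in(0,1)$ is fixed. Their variance is $\sigma^2=\nu\zeta^2$.

Write $y_i=x_i-m_i$. With $\mathsf P$ denoting projection onto the indicated interval, the updates are
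$$
\begin{aligned}
m_i^+&=\mathsf P_{[-h_0,\;h+h_0]}\,[m_i+\lambda y_i],\qquad h_0=(1-h)/4,\\
\beta_i^+&=\mathsf P_{[0,\bar\beta]}\Big[\beta_i+\frac{\lambda}{V_i}\,y_i(\bar y_{-i}-\beta_iy_i)\Big],\\
V_i^+&=\mathsf P_{[\sigma^2/K,\;K\sigma^2]}\,[V_i+\lambda(y_i^2-V_i)].
\end{aligned}\tag{3}
$$
Here $K\ge1$ is an arbitrary constant. Prices are public, and all firms use the same averages $m$. A *state* is any $(m,\beta,V)$ in these intervals.

Up to second-order terms, (3) is constant-gain recursive least squares written in deviations from means. We have added a projection facility, as in Marcet and Sargent (1989). The bounds on $\beta_i$ and $V_i$ are substantive assumptions. The first rules out downward-sloping conjectures. The second keeps the variance estimate within a factor $K$ of its equilibrium value, and it binds during large price movements.

### 3.2 Implications for Collusion

The firms are myopic, do not communicate, and observe no common random signal. None has a target price or a rule for punishing deviations. Since $\nu\to0$, the experiments themselves occupy a vanishing share of periods.

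## 4. Discussion of the Mechanism

This section is informal. Call a period in which at least two firms experiment a *coincidence*. Near the Nash equilibrium, a same-sign coincidence raises two slopes by an amount of order $\lambda/\sigma^2$. The threshold for self-reinforcement is of order $\sigma^2$. So when $\lambda\gg\nu^2$, one coincidence starts an escape, and the waiting time is of order $\nu^{-2}$ periods.

Now suppose that all prices are falling, each by $\lambda w$ per period. The common movement supplies covariance $w^2$, while experiments supply variance $\sigma^2$. A small slope $\beta$ is therefore confirmed when $w\approx\sigma\sqrt\beta$. Since the overcharge is proportional to $\beta$, a decline from overcharge $\xi$ takes about $\sqrt\xi/(\lambda\sigma)$ periods. This exceeds the waiting time when $\lambda\ll\nu^{3/2}$.

The difficulty is that prices need not fall together. A firm can break away and drop to its static best response, and a sequence of such cuts would end the episode quickly. We do not try to track these price wars. We show instead that the market as a whole always falls at speed at least of order $\sigma\sqrt\xi$. This movement confirms the beliefs of the firms with moderate prices and prevents them from breaking away. When $n$ is large, a quarter of the firms are held to the slow speed, whatever the others do.

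## 5. Analysis

### 5.1 Long-Run Prices

Let $\bar x_t$ be the average posted overcharge in period $t$. Let $\underline F(\varepsilon)$ and $\overline F(\varepsilon)$ be the lower and upper limits, as $T\to\infty$, of $T^{-1}\#\{t<T:\bar x_t\le\varepsilon\}$.

**Theorem 5.1.** *There are positive constants $n_0,\varepsilon_0,c_*,C_*$, depending only on $(\kappa,\bar\beta,K)$, with the following property. Fix $n\ge n_0$, $a\in(3/2,2)$, $\zeta\in(0,1)$ and $\varepsilon\in(0,\varepsilon_0]$, and set $\lambda=\nu^a$. For all sufficiently small $\nu$ and every initial state of (3), almost surely*
$$c_*\sqrt\varepsilon\le\underline F(\varepsilon)\le\overline F(\varepsilon)\le C_*\sqrt\varepsilon,$$
*and*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\bar x_t\ge c_*,\qquad 
\liminf_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_i\Pi_{i,t}\ge(1+c_*)\Pi^N .$$

Thus the long-run distribution of the average price has no atom at the Nash price in the limit. The constants do not depend on $n$, although how small $\nu$ must be does. We have not optimized them, and $c_*$ may be small.

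The exponent $2$ cannot be increased.

**Theorem 5.2.** *Fix $n\ge2$, $a>2$ and $\varepsilon>0$. Let $\nu\to0$ with $\lambda\le\nu^a$. From every initial state of (3), the long-run frequency of periods with $\max_i|x_i|\le\varepsilon$ is almost surely at least $1-o(1)$.*

Theorem 5.2 covers the usual order of limits, in which the gain goes to zero first. It also shows that the bounds in (3) do not by themselves produce an overcharge.

### 5.2 The Price Cycle

Theorem 5.1 follows from a description of sample paths. Let $\mu=n^{-1}\sum_im_i$.

**Proposition 5.3.** *Assume the hypotheses of Theorem 5.1 and fix $T$. With probability tending to one, uniformly in the initial state, the first $T/(\lambda\sigma)$ periods consist of an initial segment followed by cycles, the last possibly unfinished. The initial segment has $O(1/(\lambda\sigma))$ periods, with a constant independent of $T$. Each cycle has the following properties, where $c_4,C_4>0$ depend only on $(\kappa,\bar\beta,K)$.*

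1. *It starts with $m_i=h+o(1)$ for all $i$, declines to $\mu=o(1)$, and ends with an escape lasting at most $\log(1/\sigma)/\lambda$ periods.*
2. *It lasts at most $C_4/(\lambda\sigma)$ periods, and $\mu\ge c_4$ in at least $c_4/(\lambda\sigma)$ of them.*
3. *It has $\mu\le\varepsilon/2$ in at least $c_4\sqrt\varepsilon/(\lambda\sigma)$ periods, and $\mu\le2\varepsilon$ in at most $C_4\sqrt\varepsilon/(\lambda\sigma)$ periods.*
4. *In all but a vanishing share of its periods, $x_i=m_i+o(1)$ and $b_i=m_i+o(1)$ for all $i$.*

## 6. Conclusion

Rare escapes can determine long-run prices. For the bounded least squares algorithm studied here, with many firms and $3/2<a<2$, the market spends almost all of its time in the declines that follow them. Local stability of the Nash equilibrium then gives the wrong prediction for average prices, even in the limit, and adding firms does not remove the overcharge.

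Our proofs leave open the long-run behavior of small markets when $a<2$, the range $a\le3/2$, and the boundary $a=2$. They also do not cover Gaussian experiments or an unbounded variance estimate.

## Appendix A. Preliminaries

### A.1 Notation

One period counts as $\lambda$ units of time, and all durations below are in these units. For a sequence $u$, write $u'=(u_{t+1}-u_t)/\lambda$.

Limits are taken as $\nu\to0$. The constants $k_\pm,\gamma,n_0,\varepsilon_0$, and the constants $c_j,C_j$ with numerical subscripts, depend only on $(\kappa,\bar\beta,K)$. Other constants, and the $O$ and $o$ terms, may also depend on $n,a,\zeta$ and on parameters declared fixed. They never depend on the state.

Set
$$L=\log(1/\sigma),\qquad J=\lambda/\sigma^2,\qquad s=J/\sigma^2,\qquad \underline\mu=L\sigma^2 .$$
Coincidences occur at a rate of order $1/s$. When $3/2<a<2$, both $J/\sigma=s\sigma$ and $1/s$ vanish like powers of $\sigma$. We call $\underline\mu$ the *floor*.

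Define
$$d_i=b_i-m_i,\qquad S_i=\bar d_{-i},\qquad D=\sum_id_i,\qquad g_i=m_i-\kappa\bar m_{-i}.$$
On the state space,
$$\frac{\partial b_i}{\partial\beta_i}=\frac{\kappa(1+2\kappa\bar m_{-i}-m_i)}{(1-2\kappa\beta_i)^2}$$
lies between positive constants $k_-$ and $k_+$. Hence
$$k_-\beta_i\le d_i+g_i\le k_+\beta_i,\qquad \sum_ig_i=(1-\kappa)n\mu .\tag{4}$$

The slope update is $\beta_i^+=\mathsf P[\beta_i+\lambda f_i+e_i]$, where
$$f_i=\frac{d_iS_i-\beta_i(d_i^2+\sigma^2)}{V_i},$$
$$e_i=\frac\lambda{V_i}\big\{\epsilon_i(S_i-2\beta_id_i)+d_i\bar\epsilon_{-i}-\beta_i(\epsilon_i^2-\sigma^2)\big\}+\frac\lambda{V_i}\epsilon_i\bar\epsilon_{-i}.\tag{5}$$
Both terms of (5) are martingale differences. The second vanishes except at coincidences.

The natural scales at a given state are
$$z=\mu+\sigma^2,\qquad \omega=\sigma\sqrt z,\qquad r=\omega/\sigma^2,\qquad\text{so that } r\omega=z .$$
A state is *calm* if $D\le z$. A *window* is an interval of length at most $1/r$, with $r$ evaluated at its start. When $a<2$, a coincidence is *large* if it occurs while $\omega<L^2J$. When $a>2$, no coincidence is called large. An interval is *quiet* if its states are calm and it contains no large coincidence.

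### A.2 The Shocks

We use two facts. The first is Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its absolute value ever exceeds $u$ with probability at most $2\exp(-u^2/(2v+2bu))$.

The second concerns two projected recursions that start together and whose inputs differ by $e_t$. Their difference at time $t$ is at most $\max_{j\le t}|\sum_{j\le l<t}e_l|$ in absolute value. Indeed, each new difference lies between zero and the old difference plus $e_t$.

**Lemma A.1.** *In the setting of either theorem, with probability $1-o(1)$ the following hold up to time $2\sigma^{-2}$.*

- *(a) Over every interval of length at most $2$, the sums of $\lambda\epsilon_i$ and of $\lambda(y_i^2-d_i^2-\sigma^2)$ are $o(\sigma^2)$.*
- *(b) If $a<2$, every interval of length $\sigma$ contains $O(\sigma/J)$ experiments, and every unit interval contains at most $L$ coincidences.*
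- *(c) After time $L^2$, we have $-o(\sigma^2)\le m_i\le h+o(\sigma^2)$ and $V_i\ge(1-o(1))\sigma^2$. Moreover $V_i=(1+o(1))\sigma^2$ whenever $d_i=o(\sigma)$ throughout the preceding $L$ units.*
- *(d) After time $L^2$, the sum of $e_i$ over every quiet window is $o(\omega)$.*

*Proof.* The sums in (a) have increments $O(J\sigma^2)$ and variance $O(J\sigma^4)$. Apply Freedman's inequality with $u=\sigma^2/L$. Part (b) follows from binomial tail bounds.

For (c), the lowest mean satisfies $d_i\ge-(1-\kappa)m_i$, by (4). If the highest mean exceeds $h$, then (2) gives $d_i\le-(1-\kappa-\kappa\bar\beta)(m_i-h)$ for that firm. Excursions outside $[0,h]$ therefore contract exponentially, up to the errors in (a). The claims about $V_i$ follow in the same way from its drift $d_i^2+\sigma^2-V_i$.

For (d), parts (a) and (c) together with (4) show that $|m|+|\beta|+|d|=O(z)$ at calm states. They also show that $z$ changes by at most a bounded factor in a quiet window. Stop the sums when these bounds fail. The first term of (5) then has increments $O(Jz)=O(\omega J/\sigma)$, and its variance over the window is $O(Jz^2/r)=O(\omega^2J/\sigma)$. Apply Freedman's inequality with $u=\omega/L$.

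It remains to bound the second term of (5). If $a<2$, part (b) shows that coincidences which are not large contribute $O(LJ)=O(\omega/L)$. If $a>2$, this term has increments $O(J)$ and variance $O(\lambda)$, and Freedman's inequality applies because $\lambda/\sigma^4$ vanishes at a polynomial rate.

Each failure probability is smaller than every power of $\lambda$, so we may sum over all starting periods. ∎

From now on we work on this event, after time $L^2$. In particular, $m_i'=d_i$ up to an accumulated error of $o(\sigma^2)$ per unit of time.

### A.3 A Barrier Lemma

On a quiet window, define a *shadow* path. It starts at the true state and follows $\tilde m_i'=d_i$ and $\tilde\beta_i^+=\mathsf P[\tilde\beta_i+\lambda f_i]$, where $d_i$ and $f_i$ are evaluated on the true path. A tilde denotes a quantity evaluated on the shadow.

By Lemma A.1, the shadow stays within $o(\omega)$ of the true path. Each of its steps is also $o(\omega)$. The mean value theorem applied to (2) gives
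$$\tilde d_i'=k_i\vartheta_if_i+\kappa S_i-d_i+O\big(\beta_i(|d_i|+|S_i|)\big)+o(\omega).\tag{6}$$
Here $k_i\in[k_-,k_+]$, and $\vartheta_i\in[0,1]$ records the projection. We have $\vartheta_i=1$ except when $f_i<0$ and $\beta_i=o(\omega)$, or when $f_i>0$ and $\beta_i=\bar\beta-o(\omega)$. Also $\tilde\omega'=O(\omega)$, and $\tilde\omega'\ge0$ when $D\ge0$. Above half the floor we have $r\to\infty$, so terms of order $\omega$ are $o(z)$.

Suppose that $|D|=O(\omega)$. Then $|d_i|+|S_i|\le2|d_i|+|D|=o(1)(d_i^2+\sigma^2)/\sigma^2$. So the $O$ term in (6) is absorbed by the negative part of $f_i$, or else is $o(\omega)$. Summing over firms and using (4),
$$\tilde D'\le\frac{C_0}{\sigma^2}\sum_i(d_iS_i)^+-c_0\big(D+(1-\kappa)n\mu\big)-(1-\kappa)D+o(\omega).\tag{7}$$
Since $S_i=(D-d_i)/(n-1)$, we always have
$$(d_iS_i)^+\le\frac{D^2}{4(n-1)} .\tag{8}$$

**Lemma A.2.** *Let $\Phi_1,\dots,\Phi_l$ be affine functions of $(d,\omega)$ with fixed slopes, and let $\Phi$ be one of their order statistics. Fix $\rho>0$ and $R\in[0,\infty]$, with $R=0$ unless $r\to\infty$. Suppose that, on a quiet interval,*
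$$\tilde\Phi_j'\le-\rho\,(z+\Phi^2/\sigma^2)$$
*whenever $-\rho\omega\le\Phi\le(R+\rho)\omega$ and $|\Phi_j-\Phi|\le\rho\omega$. If $\Phi\le R\omega$ initially, then $\Phi\le(R+o(1))\omega$ throughout. From time $O(1/r)$ onward, $\Phi\le-c\omega$.*

*Proof.* Within a window, $\tilde\Phi=\Phi+o(\omega)$ and each step is $o(\omega)$. Hence $\tilde\Phi$ falls at the stated rate whenever it lies between $-\rho\omega/2$ and $(R+\rho/2)\omega$, and it cannot cross this band upward.

If $R=\infty$, the quadratic term brings $\tilde\Phi$ to $O(\sigma^2r)=O(\omega)$ within one window. Since $z/r=\omega$, each further window lowers it by a fixed multiple of $\omega$ until it reaches the bottom of the band. Restarting the shadow at the end of a window costs only $o(\omega)$. ∎

## Appendix B. Rising and Falling Prices

Call a state *regular* if
$$D\le-c_1n\omega,\qquad \max_id_i\le o(\omega),\qquad \min_ig_i\ge-o(\omega).$$

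**Lemma B.1.** *Let $n\ge2$. For suitable $\gamma,c_1>0$, the following hold.*

- *(i) The inequality $D>\gamma\omega$ can persist for at most $O(1/\sigma)$ time. Meanwhile $\mu$ falls by at most $o(\sigma^2)$. If $\mu=h-o(1)$ at the start, the duration is $o(1/\sigma)$.*

*Now start from $D\le\gamma\omega$ and stop at the next large coincidence.*

- *(ii) The interval is quiet, and $D\le(\gamma-c)\omega$ after time $O(1)$. For $t\le u$ we have $\mu_u\le\max(\mu_t,\underline\mu)+o(\underline\mu)$.*
- *(iii) After a delay of at most $4L$, the state is regular until $\mu$ reaches the floor. The delay is $o(1)$ if all $g_i\ge0$ initially.*

*A regular decline from $\mu=\xi$ reaches the floor within time*
$$3\sqrt\xi/(c_1\sigma)+O(1).\tag{9}$$

*Proof.* While $D>\gamma\omega$, the relation $\mu'=D/n$ and Lemma A.1(a) show that $\sqrt z$ increases by at least $c\sigma$ per unit of time. Since $\mu\le h+o(1)$, part (i) follows.

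For (ii), inequalities (7) and (8) show that $\tilde D'\le-cz$ on the band $\gamma\omega/2\le D\le2\gamma\omega$, if $\gamma$ is small. The positive term is at most $2C_0\gamma^2z$, and the negative term is at least $c_0\gamma z/3$ in size. Apply Lemma A.2 to $D-\gamma\omega$. Single steps are $o(\omega)$ and $2\gamma\omega<z$, so a first-exit argument shows that the state remains calm.

When $\mu\ge\underline\mu/2$, the same inequalities give $\tilde D'\le-cz$ for all $|D|\le4\gamma\omega$. Applying Lemma A.2 to $D+\gamma\omega$, we obtain $D\le-\gamma\omega$ after time $O(1/r)$. During this delay, $\mu$ rises by at most $O(\omega/r)=O(\sigma^2)$. Afterwards its downward drift dominates the noise. This proves (ii).

For (iii) we may now assume $D\le0$. The drift of $g_i$ is
$$d_i-\kappa S_i=\Big(1+\frac{\kappa}{n-1}\Big)d_i-\frac{\kappa D}{n-1}.$$
By (4), this is at least $-g_i$ when $g_i<0$. Thus $g_i\ge-O(\sigma^2)$ after time $3L$, and from the outset if $g_i\ge0$ initially.

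Next fix $\rho>0$ and suppose that $d_i\ge\rho\omega/2$. Then $\beta_i\ge c\omega$ by (4), and $S_i\le-d_i/(n-1)$. So $\vartheta_i=1$, and (6) gives
$$\tilde d_i'\le-c\,d_i|S_i|/\sigma^2\le-c'(z+d_i^2/\sigma^2).$$
Lemma A.2 yields $d_i\le\rho\omega$ after time $O(1/r)$. Letting $\rho$ decrease sufficiently slowly gives $\max_id_i\le o(\omega)$ after time $o(1)$.

Finally, when $D\le0$, the product $d_iS_i$ is positive only if $D<d_i<0$. The negative parts of the $d_i$ sum to at most $|D|+o(\omega)$. So for $|D|=O(\omega)$ we can improve (8) to
$$\sum_i(d_iS_i)^+\le\frac{D^2+o(\omega^2)}{n-1}.$$
For $-2c_1n\omega\le D\le0$, the positive term of (7) is then at most $(8C_0c_1^2+o(1))nz$. The negative term is $c_0(1-\kappa-o(1))nz$ in size. Choose $c_1$ small, independently of $n$, and apply Lemma A.2 to $D+c_1n\omega$. This proves (iii). Integrating $\mu'\le-c_1\sigma\sqrt\mu$ gives (9). ∎

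The next lemma is the only place where we need many firms.

**Lemma B.2.** *There are $n_0,\varepsilon_0,c_2,C_1>0$ such that the following holds for $n\ge n_0$. Consider a regular decline without large coincidences that starts at $\mu=\xi$, where $40\underline\mu/\kappa\le\xi\le\varepsilon_0$. Put $\omega_0=\sigma\sqrt\xi$. There is a set $G$ of at least $n/4$ firms such that, from time $O(1/r)$ onward and as long as $\mu\ge\kappa\xi/40$,*
$$-d_j\le C_1\omega_0\quad\text{and}\quad -S_j\ge c_2\omega_0/2\qquad(j\in G).$$
*Moreover, $\mu\ge\kappa\xi/20$ for a time at least $\kappa\sqrt\xi/(4C_1\sigma)$.*

*Proof.* Set
$$c_2=c_1\sqrt{\kappa/40},\qquad C_1=\frac{128}{k_-c_2},\qquad c_3=\min\Big(\frac1{16},\frac{c_2}{4C_1}\Big).$$
Take $n_0\ge\max(16,4C_1/c_2)$. Take $\varepsilon_0<h/2$ so small that $4\varepsilon_0/k_-\le\min(c_3/4,\bar\beta/2)$. While $\mu\ge\kappa\xi/40$, regularity gives $|D|\ge c_2n\omega_0$.

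Call a firm *moderate* if $m_j\le2\xi$ at the start. At least half of the firms are moderate. By (9) and $d_j\le o(\omega)$, their means stay below $3\xi$. By (4), they have $\beta_j\le4\xi/k_-$.

Write $w_j=-d_j$, and suppose that a moderate firm has
$$w_j\le\max(8|D|/n,\;2C_1\omega_0).\tag{10}$$
The choice of $n_0$ gives $w_j\le|D|/2$. Hence $S_j<0$ and
$$|S_j|\ge\frac{|D|}{2n}\ge\max\big(c_2\omega_0/2,\;c_3w_j\big).$$
Suppose in addition that, for some fixed $\rho>0$,
$$w_j\ge\max\Big(\rho,\;\frac{8\beta_j}{c_2\xi}\Big)\,\omega_0 .\tag{11}$$
Then $\beta_jw_j^2$ and $\beta_j\sigma^2$ are each at most $w_j|S_j|/4$. So $f_j\ge w_j|S_j|/(2K\sigma^2)$ and $\vartheta_j=1$. By (6),
$$\tilde w_j'\le-c\,w_j|S_j|/\sigma^2\le-c'(z+w_j^2/\sigma^2).\tag{12}$$
Our choice of $C_1$ ensures that (11) holds whenever $w_j\ge C_1\omega_0/4$.

Let $w_*$ be the $\lceil n/4\rceil$-th largest $w_j$ among the moderate firms. All $w_i\ge-o(\omega)$, so $w_*\le5|D|/n$. Every moderate firm whose speed is close to $w_*$ therefore satisfies (10). Apply Lemma A.2 to $w_*-C_1\omega_0/2$. At a time $O(1/r)$, at least $n/4$ moderate firms have $w_j\le C_1\omega_0/2$. Let $G$ be this set. Applying Lemma A.2 to $w_j-C_1\omega_0$ for each $j\in G$ proves the first claim.

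At the start, each $j\in G$ has $m_j=g_j+\kappa\bar m_{-j}\ge3\kappa\xi/4$. The initial delay is $o(1)$ and changes $m_j$ by $o(\xi)$. After a time $\tau\le\kappa\xi/(4C_1\omega_0)$, we thus have $m_j\ge\kappa\xi/2-C_1\omega_0\tau\ge\kappa\xi/4$. Since $|G|\ge n/4$, we get $\mu\ge\kappa\xi/16-o(\xi)$ throughout this time. ∎

## Appendix C. Coincidences Near the Nash Equilibrium

In this appendix and the next, $3/2<a<2$ and $n\ge n_0$. Toward the end of a decline, a coincidence can make $D$ positive. We show that the firms which did not experiment quickly reverse this.

**Lemma C.1.** *Fix $\Lambda>1$ and $\delta>0$. Suppose that exactly two firms experiment in a period with $J/\Lambda\le\omega\le2\Lambda J$. Suppose that this follows a regular decline of length $\delta s/2$ without large coincidences, and that no other coincidence occurs in the next unit of time. Then $D\le\gamma\omega$ again within time $O(1/r)$, and meanwhile $\mu$ rises by at most $O(\sigma^2)$.*

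*Proof.* We first find a firm that did not experiment and has
$$\beta_l\ge cz,\qquad V_l=(1+o(1))\sigma^2.\tag{13}$$
Go backward from the coincidence until either time $\delta s/2$ has elapsed or $\mu$ is $30/\kappa$ times its present value. Apply Lemma B.2 from that point. In either case the elapsed time is at least $c\xi/\omega_0$, which is of order $s$. For $j\in G$ we have $d_j=O(J)=o(\sigma)$, so Lemma A.1(c) gives the claim about $V_j$.

Choose a small fixed $\eta>0$. While $g_j\le2\eta\xi$, we have $\beta_j\le3\eta\xi/k_-$, so (11) holds for all $w_j\ge\kappa c_2\omega_0/8$. By (12) and Lemma A.2, $w_j\le\kappa c_2\omega_0/4$ after a delay of $O(1/r)$. The drift of $g_j$ is then
$$\kappa|S_j|-w_j\ge\kappa c_2\omega_0/4 .$$
The delay lowers $g_j$ by only $O(\sigma^2)$. Thus $g_j$ rises at this rate until it reaches $2\eta\xi$, and afterwards it stays above $\eta\xi$. At the coincidence, $g_j\ge c\xi$ for every $j\in G$, and hence $\beta_j\ge cz$ by (4). Since $|G|\ge4$, some firm $l$ that did not experiment satisfies (13).

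Label the experimenting firms $1$ and $2$. The coincidence changes $d_1$ and $d_2$ by $O(J)$, and every other $d_i$ by $o(\omega)$. There is nothing to prove unless $D>0$ afterwards, in which case every $d_i$ is $O(\omega)$.

Put $v=d/\omega$ and measure time in units of $1/r$. On bounded time intervals on which $v$ is bounded, the state is calm and $\beta_i/z$ changes by $o(1)$. Also $k_i\to\kappa$. By (6), every subsequential limit is a Lipschitz path satisfying
$$\dot v_i=a_i(t)\,(v_i\bar v_{-i}-\theta_i),\qquad 0\le a_i\le\kappa,\quad\theta_i\ge0 .$$
By (13), $a_l=\kappa$ and $\theta_l\ge c$. For $i\ge3$ we have $v_i\le0$ initially, and the equation preserves this inequality.

Let $\Delta=\sum_iv_i$, $P=v_1^++v_2^+$ and $N=-v_l$. As long as $\Delta>0$, we have $\Delta\le P$, $N<P$ and $|v_i|\le P$. Using the bound in (8) for the two experimenting firms,
$$\dot P\le\frac{\kappa\Delta P}{2(n-1)},\qquad \dot N\ge\frac{\kappa\Delta N}{n-1}+\kappa\theta_l .$$
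It follows that $\frac{d}{dt}(N/P^2)\ge\kappa\theta_l/P^2$. So after a short fixed time, $N/P^2\ge c$. Since $N<P$, this bounds $P$. But $N\ge\kappa\theta_lt$, so $\Delta$ reaches zero in bounded time.

These bounds are uniform over the possible limits. The true path therefore reaches $D\le\gamma\omega$ in time $O(1/r)$, and $\mu$ changes by $O(\omega/r)=O(\sigma^2)$. ∎

**Lemma C.2.** *Start from $D\le\gamma\omega$. With probability $1-o(1)$, the market declines to the floor, and the decline is regular except for a total time $o(s)$. Within a further time $Ls$, it reaches a state with*
$$|m|=O(\underline\mu),\qquad \beta_i\ge cJ\ \text{ for two firms } i.\tag{14}$$

*Proof.* Fix a large $\Lambda$ and a small $\delta$. Consider the first times at which $\omega$ is at most $L^2J$, $\Lambda J$ and $J/\Lambda$. By (9), the remaining decline from these three stopping times takes $O(L^2s)$, $O(\Lambda s)$ and $O(s/\Lambda)$, provided that the interruptions total $o(s)$.

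Coincidences are independent across periods and have rate $O(1/s)$. Consider deterministic intervals of these three lengths following the stopping times. With probability $1-O(\Lambda\delta+1/\Lambda)-o(1)$, the following hold.

- In the first interval there are at most $L^3$ coincidences, each involving exactly two firms. They are at least $L^2$ apart from each other and from the start of the interval.
- In the second interval, they are at least $\delta s$ apart from each other and from its start.
- The third interval contains none.

We now proceed from one large coincidence to the next. Each occurs at a regular state, by Lemma B.1(iii). If $\omega>\Lambda J$, it leaves $D\le-c_1n\omega+O(J)\le0$. Otherwise Lemma C.1 applies. In both cases Lemma B.1 restarts after a delay of $O(L)$, so the interruptions total $O(L^4)=o(s)$. Letting $\nu\to0$, then $\delta\to0$, and then $\Lambda\to\infty$ proves the first claim.

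At the floor, Lemma B.1(ii) and (4) keep $|m|+|\beta|=O(\underline\mu)=o(J)$ between coincidences. With probability $1-o(1)$, a same-sign coincidence of two firms arrives within time $Ls$. With the same probability, it is preceded by a number of opposite-sign coincidences that is bounded in probability, all involving two firms and separated by time at least $L^2$.

An opposite-sign coincidence lowers two slopes and changes the other slopes and the means by $o(\omega)$. It therefore preserves $D\le\gamma\omega$, by the margin in Lemma B.1(ii). The same-sign coincidence gives (14), by (5). ∎

## Appendix D. The Escape

**Lemma D.1.** *From a state satisfying (14), with probability $1-o(1)$, all $m_i=h+o(1)$ at some time within the next $L$ units.*

*Proof.* With probability $1-O(L/s)$, no coincidence occurs during this time, and we assume this. Write
$$\beta_i^+=\mathsf P\Big[\beta_i+\frac\lambda{V_i}\,d_i(S_i-\beta_id_i)+\hat e_i\Big],\qquad Q=\max_i\beta_i,\qquad M=\max_i|m_i| .$$
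The error $\hat e_i$ vanishes when nobody experiments, and it is $O(J(Q+M))$ when one firm does. By Lemma A.1(b), the errors have total absolute size $O(\sigma)$ over any interval of length $\sigma$.

*Step 1: two slopes become large.* Label the two firms in (14) as $1$ and $2$, and put $Y=\min(\beta_1,\beta_2)$. Fix a small $\rho>0$. Stop when $Y\ge\rho$, when $\sum\lambda(Q+M)\ge L^2\sigma^2$, or at time $1$, whichever comes first. Until then, $M=O(L^2\sigma^2)=o(J)$.

Experiments have probability $O(\nu)$ and $J\nu=O(\lambda)$. So the expected total of the $|\hat e_i|$ up to the stopping time is $O(L^2\sigma^2)$. By Markov's inequality, this total is $o(J)$ with probability $1-o(1)$.

Suppose that $M=o(Y)$, and let $i\in\{1,2\}$ have $\beta_i\le2Y$. By (4), $d_i\ge cY$. Also $\max_{j\ne i}\beta_j\ge Q/2$, so $S_i-\beta_id_i\ge cQ$ when $\rho$ is small. If instead $\beta_i>2Y$, one step changes it by only $O(J\beta_i)$. Consequently,
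$$Y_{t+1}\ge Y_t(1+cJQ_t)-\max_i|\hat e_{i,t}|.\tag{15}$$
Since $Y_0\ge cJ$, it follows that $Y$ reaches $\rho$ by the time $\sum\lambda Q=O(L\sigma^2)$. This takes time $O(L/s)$, and it precedes the other stopping conditions.

*Step 2: the other firms follow.* During the next $\sqrt\sigma$ units, both $M$ and the total error are $O(\sqrt\sigma)$. So (15) keeps $Y\ge\rho/2$, and every firm $l\ge3$ has $S_l\ge c\rho$.

Choose $\rho'>0$ small. While $\beta_l\le\rho'$, we have $S_l-\beta_ld_l\ge c$, and the drift $d_l-\kappa S_l$ of $g_l$ is at most $-c$. If $\beta_l$ stayed below $\rho'$, then during the second half of the interval we would have $d_l\ge-g_l\ge c\sqrt\sigma$. The drift of $\beta_l$ would be at least $c\sigma^{-3/2}$ for time $\sqrt\sigma/2$, which is impossible.

So $\beta_l$ reaches $\rho'$. Its drift is positive on $[\rho'/4,\rho']$, so it then stays above $\rho'/2$. All slopes are now bounded away from zero, while $M=o(1)$.

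*Step 3: prices rise together.* Let $U=\bar\beta-\min_i\beta_i$ and $W=\max_im_i-\min_im_i$. By (2),
$$d_i=H(\beta_i,\mu)+O(W),\qquad H(\beta,\mu)=\frac{\kappa\beta(1+\mu)-(1-\kappa)\mu}{1-2\kappa\beta}.$$
The function $H$ is increasing in $\beta$, and $H(\bar\beta,\mu)$ is a positive multiple of $h-\mu$.

Fix $\delta>0$. We work while $\mu\le h-\delta$ and all $d_i$ exceed a small constant $c(\delta)$, as they do initially. A firm whose slope is within $O(J)$ of the minimum has
$$S_i-\beta_id_i\ge(1-\beta_i)d_i-O(W+J).$$
Since $\bar\beta\le1$ and each step is $O(J)$, we obtain
$$U_{t+1}\le(1-cJ)U_t+CJ(W_t+J)+\max_i|\hat e_{i,t}| .$$
After time $\sigma$, this gives $U\le C(\sup W+\sigma)$, where the supremum is over the past of this step. The drift of $W$ is at most $C(W+U)$. Gronwall's inequality then gives $W=o(1)$ and $U=o(1)$ on bounded time intervals.

Hence $d_i=H(\bar\beta,\mu)+o(1)$. This preserves the lower bound on $d_i$ and brings $\mu$ to $h-\delta$ in bounded time. Let $\delta$ decrease to zero sufficiently slowly. ∎

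## Appendix E. Proofs of the Main Results

**Proof of Proposition 5.3.** Wait for time $L^2$. From the resulting state, apply Lemmas B.1(i), C.2 and D.1 in turn. With probability $1-o(1)$, the market reaches a state with all $m_i=h+o(1)$ in time $O(1/\sigma)$. This is the initial segment.

From such a state, $D\le\gamma\omega$ occurs within time $o(1/\sigma)$, by Lemma B.1(i). At that point all $g_i>0$, so the state becomes regular in time $o(1)$. By Lemmas C.2 and D.1, the market then declines to the floor and escapes again, with probability $1-o(1)$. This is one cycle. Everything except the regular decline takes time $o(1/\sigma)$, because $Ls=o(1/\sigma)$.

The upper bounds in parts 2 and 3 follow from (9), with $\xi=h$ and $\xi=2\varepsilon$. The lower bounds follow from Lemma B.2, with $\xi=\varepsilon_0$ and $\xi=\varepsilon/2$. No coincidence is large at these fixed price levels. The constants in (9) and Lemma B.2 do not depend on $n$.

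During the regular decline, $\sum_i|d_i|\le-D+o(\omega)$. Hence $\sum_t\lambda\sum_i|d_{i,t}|=O(1)$, while the decline lasts for a time of order $1/\sigma$. Experiments occupy a vanishing share of periods. This proves part 4.

Each cycle takes time at least $c_4/\sigma$. So only boundedly many are needed to cover time $T/\sigma$, and a union bound completes the proof. ∎

**Proof of Theorem 5.1.** By Proposition 5.3, within each cycle the frequency of $\bar x_t\le\varepsilon$ lies between two constant multiples of $\sqrt\varepsilon$. The average of $\bar x_t$ over the cycle is bounded below by a positive constant. All of these constants depend only on $(\kappa,\bar\beta,K)$.

For profits, consider a period in which $x_i=m_i+o(1)$ and $d_i=o(1)$ for all $i$. Equation (2) gives $g_i=\kappa\beta_i(1+m_i)+o(1)$. Since $\beta_i\le1$ and $m_i\ge-o(1)$,
$$m_i^2\le\frac\kappa{1-\kappa}\,m_i(1+\bar m_{-i})+o(1).$$
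Also $\sum_i\bar m_{-i}(1+m_i)=\sum_im_i(1+\bar m_{-i})$. Substituting in (1),
$$\frac1n\sum_i\frac{\Pi_i}{\Pi^N}-1\ \ge\ \frac{\kappa(1-2\kappa)}{1-\kappa}\,\mu-o(1).$$
Profits are bounded, so the remaining periods are negligible.

Now divide time into blocks of length $T/\sigma$. Choose $T$ so large that the initial segment and the unfinished cycle are a sufficiently small share of a block. Then choose $\nu$ small. Conditional on any past, the expected block averages satisfy the bounds of the theorem, after adjusting $c_*$ and $C_*$ by fixed factors. Block averages are bounded, so the strong law for martingale differences gives the almost sure conclusions. ∎

**Proof of Theorem 5.2.** When $a>2$, no coincidence is large. By Lemmas A.1 and B.1, from any state and with probability $1-o(1)$, the market reaches the floor in time $O(1/\sigma)$. It then remains calm, with $\mu\le2\underline\mu$, until time $\sigma^{-2}$.

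By (4), all $b_i=o(1)$ during this second stage. The expected share of periods with $\max_i|x_i|>\varepsilon$ in a block of length $\sigma^{-2}$ is therefore $o(1)$, uniformly in the initial state. The strong law for martingale differences completes the proof. ∎
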